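# JOINT GRADIENT DESCENT LEARNS MINIMAL PREDICTIVE REALIZATIONS IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider learning a linear recurrent model from a complete Hankel block and its one-symbol shifts. Anonymous (2026) proved global convergence to a minimal realization when the prediction losses are prevented from updating the state, and showed that their joint objective acquires collapsed attractors at every positive feedback strength. We make two changes to that objective, neither of which alters its parameters or its global minimizers. For all positive weights on the prediction losses, plain gradient descent then converges to an exact minimal realization from every full-rank state initialization and every initialization of the remaining parameters. No stop-gradient, switching rule, or random perturbation is needed. The iteration count is polynomial in the dimensions, conditioning, and initial norm, and logarithmic in the inverse accuracy and the inverse smallest singular value of the initial state. Omitting either change can cause failure on an open set. We also prove convergence from almost every initialization at every width at least the Hankel rank, and rank identification when the blocks are perturbed at every step.

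## 1 INTRODUCTION

A recurrent predictor needs a state that summarizes the past, a decoder that reads the state, and transitions that advance it. These parts are usually trained together, so prediction errors reshape the state on which the predictions depend. This feedback can be destructive: a badly initialized decoder may drive the state to zero before the decoder itself is corrected. Can joint training nevertheless recover a minimal exact model from every full-rank initialization, and can it do so efficiently?

Rank factorization of a complete Hankel block gives an exact realization (Balle et al., 2012), and gradient methods identify certain linear dynamical systems (Hardt et al., 2018). Symmetric matrix-factorization flow is understood globally through its Riccati structure (Tarmoun et al., 2021; Mohammadi et al., 2024). For two-layer linear networks, Zhang & Peyré (2026) derive global rates from conservation laws. Our objective does not have the Riccati form and breaks those conservation laws. General saddle-avoidance results give no running time (Lee et al., 2019). Unperturbed descent can take exponentially long (Du et al., 2017), which is why general polynomial bounds inject noise (Jin et al., 2017).

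The closest work is Anonymous (2026), whose model we adopt. Their Theorem 9 gives global convergence of a triangular flow in which each loss updates only its own parameters. Their Theorem 12 rules out the same guarantee for their joint objective. Their Theorem 13 permits joint updates once a certificate places the iterate near a solution, with no polynomial bound on the waiting time.

Our two modifications have precedents. Multiplying a misfit by a regularizing factor comes from inverse scattering (van den Berg et al., 2003). Sohl-Dickstein & Kawaguchi (2019) use a related device to remove bad minima by moving them to infinity, an outcome that we must exclude. Replacing an intermediate prediction by its target is a form of teacher forcing (Williams & Zipser, 1989). The proofs use balance identities in the spirit of Du et al. (2018), graph coordinates as in Mohammadi et al. (2024), and a quantitative relative of the cone argument in Anonymous (2026, Lemma 30).

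We make three contributions. **First**, we prove global convergence in polynomial time with feedback of any strength active from the first step. **Second**, we show that neither modification can be dropped, by exhibiting a sign obstruction in addition to the known collapse. **Third**, we extend convergence to the smallest possible width and give a guarantee for noisy joint training.

## 2 Hankel Blocks and the Joint Objective

Let $\mathcal A$ be a finite alphabet and let $f:\mathcal A^*\to\mathbb R$ have Hankel rank $1\le r<\infty$. Choose prefixes $u_1,\dots,u_m$ and suffixes $v_1,\dots,v_p$, with $u_1=v_1=\epsilon$ the empty word. Write $(H_w)_{ij}=f(u_iwv_j)$ and $H=H_\epsilon$. The learner receives $H$ and $H_x$ for $x\in\mathcal A$. Unmarked norms are Frobenius norms.

**Assumption 1 (Completeness).** $\operatorname{rank}H=r$.

Let $H=P\Sigma Q^\top$ be a compact singular value decomposition with smallest singular value $\sigma_r$. Put $\Pi=PP^\top$, $\Pi_\perp=I-\Pi$, and $B_x=\Sigma^{-1}P^\top H_xQ$. Standard realization theory (Balle et al., 2012; Anonymous, 2026, Theorem 3) gives

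$$H_w=P\Sigma B_{x_1}\cdots B_{x_\ell}Q^\top\qquad(w=x_1\cdots x_\ell),\tag{1}$$

and shows that every exact linear realization of $f$ has dimension at least $r$.

The parameters are $W\in\mathbb R^{m\times n}$ with width $n\ge r$, $\Gamma\in\mathbb R^{m\times p}$, and $\Omega_x\in\mathbb R^{m\times m}$. Anonymous (2026) take $n=m$. The decoder is $C=W^\top\Gamma$ and the transitions are $A_x=W^\top\Omega_xW$. The model predicts $H_w$ by $WA_wC$, where $A_w=A_{x_1}\cdots A_{x_\ell}$. The $(1,1)$ entry is its prediction of $f(w)$.

Fix $0<\lambda<\sigma_r^2$, loss weights $\alpha_d,\alpha_a>0$, and learning-rate multipliers $\eta_d,\eta_a>0$. Set

$$X=WW^\top,\qquad \Theta=[\Gamma/\sqrt{\eta_d},\ (\Omega_x/\sqrt{\eta_a})_{x\in\mathcal A}],\qquad z=(W,\Theta).$$

Our objective is

$$F=\frac14\|X-HH^\top\|^2+\frac\lambda2\|W\|^2+\frac{1+\nu\|\Theta\|^2}{2}\Big(\alpha_d\|X\Gamma-H\|^2+\alpha_a\sum_x\|X\Omega_xH-H_x\|^2\Big).\tag{2}$$

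Gradient descent means $z_{k+1}=z_k-h\nabla F(z_k)$, so $W,\Gamma,\Omega_x$ have step sizes $h,h\eta_d,h\eta_a$.

For $(\alpha_d,\alpha_a)=(\varepsilon,\varepsilon^2)$, (2) differs from the objective $\mathcal J_\varepsilon$ of Anonymous (2026) in two places. It contains the factor $1+\nu\|\Theta\|^2$, and its transition loss uses $H$ in place of the reconstruction $X\Gamma$.

Define

$$D=\operatorname{diag}\big(\sqrt{\alpha_d\eta_d}\,I_p,(\sqrt{\alpha_a\eta_a}\,H)_x\big),\qquad Y=[\sqrt{\alpha_d}\,H,(\sqrt{\alpha_a}\,H_x)_x],\qquad E=X\Theta D-Y.$$

The large parenthesis in (2) equals $\|E\|^2$. Let $d$ be the smallest nonzero singular value of $D$, and put $\beta=\sigma_r^2-\lambda$ and $\theta=\min\{\lambda,\beta\}/6$.

**Assumption 2 (Weak regularization).** $0<\nu\le d^2\min\{1,\ \theta^4/(16\|Y\|^4)\}$.

Both assumptions are in force unless stated otherwise. Assumption 2 does not involve the initialization. A lower bound on $\sigma_r$ suffices to choose $\lambda$ and $\nu$, and $r$ need not be known.

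Write $a=1+\nu\|\Theta\|^2$, $\Lambda=(\Sigma^2-\lambda I)^{1/2}$, and $X_\star=P\Lambda^2P^\top$.

**Proposition 3 (Minimizers are minimal realizations).** *The excess loss is*

$$\Phi:=F-\min F=\tfrac14\|X-X_\star\|^2+\tfrac\lambda2\|\Pi_\perp W\|^2+\tfrac a2\|E\|^2.\tag{3}$$

*At every point of $\mathcal E=\{\Phi=0\}$, there is $J$ with $JJ^\top=I_r$ such that*

$$W=P\Lambda J,\qquad C=J^\top\Lambda^{-1}\Sigma Q^\top,\qquad A_x=J^\top\Lambda^{-1}\Sigma B_x\Sigma^{-1}\Lambda J.$$

*Moreover, $WA_wC=H_w$ for every word, and $(e_1^\top WJ^\top,(JA_xJ^\top)_x,JCe_1)$ is a minimal exact realization of $f$.*

For $n=m$, these are the limiting operators of the triangular flow.

## 3 Global Convergence under Joint Feedback

### 3.1 Polynomial-time formation

Let $\kappa\ge2$ bound $m,n,p,|\mathcal A|,\|H\|,\max_x\|H_x\|,\|z_0\|$, as well as $\lambda,\beta,\alpha_d,\alpha_a,\eta_d,\eta_a,\nu$ and their reciprocals. The notation $\kappa^{O(1)}$ means a power of $\kappa$ with an absolute exponent. Write $\log_+=\max\{\log,0\}$.

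**Theorem 4 (Global joint formation).** *There is $K=\kappa^{O(1)}$ with the following property. Let $W_0$ have full row rank, put $s=\sigma_m(W_0)$, and let $\Theta_0$ be arbitrary. Set*

$$t_\star=K+\frac{4r}{\beta}\log_+\frac1s.$$

*For every $0<h\le1/K$, gradient descent converges to some $z_\infty\in\mathcal E$. Whenever $kh\ge t_\star$, the iterate $z_k$ satisfies*

$$\|z_k-z_\infty\|\le Ke^{-(kh-t_\star)/K},\qquad \|WA_wC-H_w\|\le K^{|w|+1}e^{-(kh-t_\star)/K}$$

*for every word $w$. The same conclusions hold for $\dot z=-\nabla F(z)$, with $t$ in place of $kh$.*

With $h=1/K$, accuracy $\gamma\in(0,1)$ on all words of length at most $\ell$ therefore takes

$$\kappa^{O(1)}\big(1+\ell+\log(1/\gamma)+\log_+(1/s)\big)$$

iterations. The step size does not depend on $s$. For $n=m$, the class of initializations is exactly that of Anonymous (2026, Theorem 9).

### 3.2 Near-critical points and bounded trajectories

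Put $M=HH^\top-\lambda I=X_\star-\lambda\Pi_\perp$, $N=aED^\top$, and $\omega=\nu\|E\|^2$. Differentiation gives

$$\nabla_WF=SW,\qquad S=X-M+N\Theta^\top+\Theta N^\top,\qquad\nabla_\Theta F=XN+\omega\Theta.\tag{4}$$

The multiplicative factor thus supplies a weight decay $\omega$ that vanishes at exact fits. Write $g=\|\nabla F\|$, $S_{11}=P^\top SP$, and $y=(W_\perp,\Theta_\perp)=(\Pi_\perp W,\Pi_\perp\Theta)$. Set $\phi=\alpha_d\sigma_r^2/16$.

**Proposition 5 (Near-critical structure).** *For every $\rho\ge1$, there is $L=(\kappa\rho)^{O(1)}$ such that the following hold on $\|z\|\le\rho$.*

*(i) If $\Phi<2\phi$, then $\Phi\le Lg^2$.*

*(ii) If $\Phi\ge\phi$ and $g\le1/L$, then*

$$S_{11}\preceq\tfrac\lambda4I,\qquad\operatorname{tr}S_{11}\le-\tfrac\beta2,\qquad\operatorname{tr}S\le(m-r)\lambda-\tfrac{3\beta}4,\qquad\langle\nabla F,y\rangle\ge\|y\|^2/L.\tag{5}$$

*(iii) Both $\|\Pi_\perp\nabla F\|$ and $\|\Pi_\perp S-\lambda\Pi_\perp\|$ are at most $L\|y\|$.*

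We enlarge the exponent so that $L\ge\max\{100,1/\phi,32/\beta\}$ and so that $L$ bounds $g+1$, $\|S\|+1$, $\omega$, and $\|\nabla^2F\|_{\rm op}$ on $\|z\|\le\rho+1$.

The sublevel sets of $F$ can be unbounded, so descent alone does not confine the iterates. The next result does, and it also allows gradient errors. Consider

$$z_{k+1}=z_k-h(\nabla F(z_k)+\zeta_k),\qquad 0<h\le L^{-3},\tag{6}$$

where $\|\zeta_k\|\le\delta\le L^{-6}$ whenever $\|z_k\|\le\rho$.

**Proposition 6 (No escape to infinity).** *There is a radius $\rho=\kappa^{O(1)}$ for which every sequence (6) satisfies $\|z_k\|\le\rho$ as long as $kh\delta\le L^{-6}$. In particular, exact gradient descent stays in this ball forever.*

Theorem 4 follows by tracking a volume. Large gradients can persist only for a polynomial total time. At all other times before $\Phi<\phi$, (5) contracts $y$ and eventually expands an $r$-dimensional volume carried by $W$. Boundedness limits how long this expansion can last.

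### 3.3 Failure without either modification

**Proposition 7 (Both changes are needed).** *Fix any positive loss weights and learning-rate multipliers.*

*(i) If $\nu=0$, gradient flow on (2) has $W(t)\to0$ from a nonempty open set of initializations.*

*(ii) Replace $X\Omega_xH$ in (2) by $X\Omega_xX\Gamma$. There is a rank-one target such that, for all sufficiently small $\nu\ge0$, gradient flow from a nonempty open set predicts the wrong sign of $f(\epsilon)$ at all times.*

Part (i) adapts Anonymous (2026, Theorem 12). Part (ii) is a separate obstruction, and it also applies to $\mathcal J_\varepsilon$.

## 4 Minimal Width and Perturbed Blocks

**Theorem 8 (Every sufficient width).** *There is $K=\kappa^{O(1)}$ such that the following hold for $n\ge r$ and $0<h\le1/K$.*

*(i) For almost every $z_0$ with $\|z_0\|\le\kappa$, gradient descent converges geometrically to a point of $\mathcal E$.*

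*(ii) If $y_0=0$ and $\operatorname{rank}W_0=r$, the conclusions of Theorem 4 hold with $s=\sigma_r(W_0)$.*

No smaller width can represent $f$. Part (ii) applies almost surely to $\Theta_0=0$ and $W_0=H\Xi$ with $\Xi$ standard Gaussian.

Next, suppose that each step evaluates (4) using estimates of $H$ and $H_x$, each with error at most $\eta$. The estimates may change at every step and depend arbitrarily on the past.

**Theorem 9 (Noisy joint training).** *Suppose $\lambda\le\sigma_r^2/(2m)$ and $s=\sigma_m(W_0)>0$. There is $K=\kappa^{O(1)}$ such that the following holds for $0<h,\eta\le1/K$. With $t_\star=K+(8m/\beta)\log_+(1/s)$, every iterate with $t_\star\le kh\le1/(K\eta)$ satisfies*

$$\|WA_wC-H_w\|\le K^{|w|+1}\big(e^{-(kh-t_\star)/K}+\eta\big)\quad\text{for all }w.$$

*It also satisfies $\sigma_r(W)^2\ge\beta/2$ and, if $r<m$, $\sigma_{r+1}(W)\le e^{-\lambda(kh-t_\star)/2}$.*

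The bound on the redundant singular values has no additive noise term.

## 5 Limitations

The results concern training dynamics, since spectral reconstruction already solves the computational problem. The bounds are polynomial in the magnitudes collected in $\kappa$, not in their bit lengths, and the exponents are not optimized. We require a complete block and a lower bound on its smallest nonzero singular value. In (2), both prediction losses update the state directly, but the transition loss reaches the decoder only through the multiplicative factor. Theorem 8(i) has no running-time bound, and Theorem 9 covers a horizon of order $1/\eta$.

## A Proofs for the Joint Objective

Throughout the appendices, $c$ denotes a quantity $\kappa^{O(1)}$ independent of $\rho$, and $c_\rho$ denotes a quantity $(\kappa\rho)^{O(1)}$. Their exponents may change between occurrences. Neither depends on $h$ or $s$.

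*Proof of Proposition 3.* Up to a constant, the first two terms of (2) equal $\frac14\|X-M\|^2$. Expanding with $M=X_\star-\lambda\Pi_\perp$ shows that $F$ differs by a constant from the right side of (3). That expression vanishes exactly when $X=X_\star$ and $E=0$.

The first condition means $W=P\Lambda J$ with $JJ^\top=I_r$. Given this, (1) makes the second equivalent to

$$P^\top\Gamma=\Lambda^{-2}\Sigma Q^\top,\qquad P^\top\Omega_xP=\Lambda^{-2}\Sigma B_x\Sigma^{-1}.$$

These equations are solvable because $n\ge r$, which proves (3). Substitution gives $C$ and $A_x$. Multiplying them and using (1) proves exactness, both before and after compression. The compressed dimension is $r$, so it is minimal. □

## B Proofs for the Near-Critical Structure

Let $U$ be the spectral projector of $X$ for eigenvalues at least $\theta$. Put $V=I-U$ and

$$\xi=\|VW\|^2+\|W_\perp\|^2.$$

These quantities are used pointwise and are never differentiated. From $\theta U\preceq X$, $\theta^2U\preceq X^2$, and $0\preceq VX\preceq\theta I$, we obtain

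$$\|SU\|\le\frac g{\sqrt\theta},\qquad\|\Pi_\perp U\|\le\min\Big\{\sqrt{\frac\xi\theta},\frac{\|\Pi_\perp X\|}\theta\Big\},\qquad\|VX\|\le\min\{\xi,\sqrt{\theta\xi}\}.\tag{7}$$

By (1), $\Pi Y=Y$ and the rows of $E$ lie in the row space of $D$. Together with (4) and $a\ge1$, this gives

$$\theta d\|UE\|\le\theta\|UN\|\le\|UXN\|\le g+\omega\|U\Theta\|.\tag{8}$$

Splitting $N=UN+VN$ then yields

$$\|W^\top N\|\le\theta^{-1/2}(g+\omega\|U\Theta\|)+\sqrt\xi\,\|N\|.\tag{9}$$

Finally, let $\Theta^\circ=\Theta(I-DD^\dagger)$. Since $X\Theta D=E+Y$ and $D^\top(I-DD^\dagger)=0$,

$$\|U\Theta\|^2\le\frac{\|E+Y\|^2}{\theta^2d^2}+\|\Theta^\circ\|^2,\qquad(\nabla_\Theta F)(I-DD^\dagger)=\omega\Theta^\circ.\tag{10}$$

**Lemma 10 (Balance inequality).** *Define*

$$\mathcal M=\langle\nabla_WF,(\tfrac32\Pi_\perp-V)W\rangle+\langle\nabla_\Theta F,(2V-\tfrac32\Pi_\perp)\Theta\rangle.$$

*At every point,*

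$$2g\|z\|\ge\mathcal M\ge\tfrac32\|\Pi_\perp X\|^2+\theta\xi+\omega\big(2\|V\Theta\|^2-\tfrac32\|\Theta_\perp\|^2\big).\tag{11}$$

*Proof.* The upper bound follows from Cauchy–Schwarz. Put $\chi=\langle W^\top N,W_\perp^\top\Theta_\perp\rangle$. Using $\Pi_\perp M=-\lambda\Pi_\perp$ and $\Pi_\perp Y=0$ in (4) gives

$$\begin{aligned}\langle\nabla_WF,W_\perp\rangle&=\|\Pi_\perp X\|^2+\lambda\|W_\perp\|^2+a\|\Pi_\perp E\|^2+\chi,\\ \langle\nabla_\Theta F,\Theta_\perp\rangle&=\omega\|\Theta_\perp\|^2+\chi.\end{aligned}\tag{12}$$

Since $V$ commutes with $X$,

$$\langle\nabla_WF,VW\rangle-2\langle\nabla_\Theta F,V\Theta\rangle=\operatorname{tr}(VX(X-M))-2\omega\|V\Theta\|^2.\tag{13}$$

We have $2\theta I-M\preceq(\lambda+2\theta)\Pi_\perp$ and $0\preceq VX\preceq X$. Hence

$$\operatorname{tr}(VX(X-M))+\theta\|VW\|^2\le\operatorname{tr}(VX(2\theta I-M))\le(\tfrac32\lambda-\theta)\|W_\perp\|^2.$$

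Take $3/2$ times the difference of the two lines of (12), subtract (13), and apply this bound. □

**Lemma 11 (Rank alternatives).**

*(i) If $\operatorname{rank}U<r$, there is a unit vector $u\in\operatorname{col}P$ with $Vu=u$, and $\sqrt{\alpha_d}\,\sigma_r\le\|E\|+c\,\xi\|\Theta\|$.*

*(ii) If $\operatorname{rank}U\ge r$, then*

$$\|U-\Pi\|^2\le2\xi/\theta,\qquad\xi\le2\|W_\perp\|^2,\qquad\|X-X_\star\|\le c\big(\sqrt\xi+g+\|U\Theta\|\|UN\|\big).$$

*Proof.* For (i), a dimension count gives $u$. Then

$$\sqrt{\alpha_d}\,\sigma_r\le\|u^\top Y\|\le\|E\|+\|VX\Theta D\|,$$

and (7) applies.

For (ii), $\|U-\Pi\|^2=\operatorname{tr}U+r-2\operatorname{tr}(U\Pi)\le2\|\Pi_\perp U\|^2\le2\xi/\theta$. Next, $\|VW\|^2$ is the sum of at most $m-r$ smallest eigenvalues of $X$. Ky Fan's minimum principle bounds it by $\operatorname{tr}(\Pi_\perp X)=\|W_\perp\|^2$. The last estimate follows from (7), the first estimate, and the identity

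$$X-X_\star=VX+USU-U(N\Theta^\top+\Theta N^\top)U+(UMU-\Pi M\Pi).\qquad\square$$

*Proof of Proposition 5.* The matrices $\Pi_\perp X=W_\perp W^\top$ and $\Pi_\perp N=a\Pi_\perp X\Theta DD^\top$ have norm at most $c_\rho\|y\|$. Substituting them in (4) proves (iii).

Now suppose that $g$ is below a sufficiently small threshold $1/c_\rho$. We will lower this threshold finitely many times. From

$$a\langle E,E+Y\rangle+\omega\|\Theta\|^2=\langle\nabla_\Theta F,\Theta\rangle\le\rho g$$

we get $\|E\|^2+\|E+Y\|^2\le\|Y\|^2+2\rho g\le2\|Y\|^2$. Thus $\|E\|\|E+Y\|\le\|Y\|^2$. By (10), $\omega\|\Theta^\circ\|^2\le\rho g$. Assumption 2 now gives

$$\omega\|U\Theta\|^2\le\frac{\nu\|Y\|^4}{\theta^2d^2}+\rho g\le\frac{\theta^2}8.\tag{14}$$

By (7), $\|\Theta_\perp\|\le\|V\Theta\|+\|\Pi_\perp X\|\|U\Theta\|/\theta$. Using $(t_1+t_2)^2\le\frac76t_1^2+7t_2^2$ and (14),

$$\tfrac32\omega\|\Theta_\perp\|^2\le\tfrac74\omega\|V\Theta\|^2+\tfrac{21}{16}\|\Pi_\perp X\|^2.$$

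Lemma 10 therefore implies

$$\theta\xi+\tfrac14\omega\|V\Theta\|^2\le2\rho g.\tag{15}$$

*Case 1: $\operatorname{rank}U\ge r$.* Equations (8) and (14), with $\nu\le d^2$, give $\|UE\|\le cg+\frac12\|E\|$. Also $VE=VX\Theta D-(\Pi-U)Y$, so $\|VE\|\le c_\rho\sqrt\xi$. Hence

$$\|E\|\le c_\rho(g+\sqrt\xi).\tag{16}$$

By (15), this gives $\omega\le c_\rho g$ and $\|N\|\le c_\rho\sqrt g$. Then (9) gives $\|W^\top N\|\le c_\rho g$. The first line of (12) implies

$$\lambda\|W_\perp\|\le g+\rho\|W^\top N\|\le c_\rho g.$$

Lemma 11(ii) now improves (15) to $\xi\le c_\rho g^2$. Applying (16) and Lemma 11(ii) again bounds $\|E\|$ and $\|X-X_\star\|$ by $c_\rho g$. Therefore $\Phi\le c_\rho g^2$.

*Case 2: $\operatorname{rank}U<r$.* Lemma 11(i) and (15) give $\|E\|\ge\sqrt{\alpha_d}\,\sigma_r/2$. Thus $\Phi\ge2\phi$ and $\omega\ge1/c$, and (15) gives $\|V\Theta\|\le c_\rho\sqrt g$. We have $\|S-VSV\|\le2\|SU\|$ and

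$$VSV=VX-VX_\star V+\lambda V\Pi_\perp V+VN(V\Theta)^\top+V\Theta N^\top V.$$

Consequently, (7) and (15) yield

$$\|S-(\lambda\Pi_\perp-VX_\star V)\|\le c_\rho\sqrt g.$$

The matrix $VX_\star V$ is positive semidefinite, and $u^\top VX_\star Vu\ge\beta$ for the vector $u\in\operatorname{col}P$ of Lemma 11(i). The first three inequalities of (5) follow for small $g$.

By (9), (14), and (15),

$$\|W^\top N\|\le\sqrt{\omega\theta/8}+c_\rho\sqrt g\le\tfrac12\sqrt{\omega\lambda}.$$

Adding the two lines of (12) gives

$$\langle\nabla F,y\rangle\ge\tfrac\lambda2\|W_\perp\|^2+\tfrac\omega2\|\Theta_\perp\|^2\ge\|y\|^2/c.$$

For small $g$, the hypothesis of (i) excludes Case 2 and that of (ii) excludes Case 1. When $g$ exceeds the threshold, (i) holds after enlarging $L$. □

## C Proofs for Global Convergence

A subscript $k$ denotes evaluation at $z_k$. If $\|z_k\|\le\rho$, the step (6) has length at most one, and the Hessian bound gives

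$$\Phi_{k+1}\le\Phi_k-\tfrac h2g_k^2+\tfrac h2\delta^2,\qquad g_k^2\le2L\Phi_k.\tag{17}$$

The second inequality follows by taking an exact gradient step of size $1/L$ and using $\Phi\ge0$. If $\Phi_j<\phi$ and $z_j,\dots,z_{k-1}$ lie in the ball, Proposition 5(i) and induction give

$$\Phi_k\le e^{-(k-j)h/(2L)}\Phi_j+L\delta^2<2\phi.\tag{18}$$

### C.1 Boundedness

*Proof of Proposition 6.* Leave $\rho\ge\kappa$ undetermined. Suppose that $kh\delta\le L^{-6}$ and $\|z_i\|\le\rho$ for all $i<k$. We will show that $\|z_k\|\le\sqrt{c\rho}+1$ with $c$ independent of $\rho$. Taking $\rho=4c$ then closes the induction.

By (17), $\Phi_i\le\Phi_0+1\le c$ for $i\le k$, so $\|W_i\|,\|E_i\|\le c$. By (10), each step multiplies $\Theta^\circ$ by $1-h\omega\in[0,1]$ and adds an error of norm at most $h\delta$. Thus $\|\Theta_i^\circ\|\le\kappa+1$. Using (10) again, choose $b=\kappa^{O(1)}$, independent of $\rho$, such that $b\ge\kappa$ and $\|W_i\|,\|U_i\Theta_i\|\le b$.

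Consider the quadratic form

$$\Psi(z)=\|\Theta\|^2-\tfrac12\|W\|^2+\tfrac34\big(\|W_\perp\|^2-\|\Theta_\perp\|^2\big).$$

It satisfies $\frac14\|\Theta\|^2-\frac12\|W\|^2\le\Psi(z)\le\|z\|^2$ and $\|\nabla\Psi\|\le2\|z\|$. Along the iterates,

$$\langle\nabla\Psi,\nabla F\rangle=\mathcal M-\langle\nabla_WF,UW\rangle+2\langle\nabla_\Theta F,U\Theta\rangle\ge\mathcal M-3bg.$$

Take an iterate with $3b\le\|\Theta\|\le\rho$ and $\Phi>0$. Then

$$2\|V\Theta\|^2-\tfrac32\|\Theta_\perp\|^2\ge\tfrac12\|\Theta\|^2-2b^2\ge\tfrac14\|\Theta\|^2,$$

and $\nu\|\Theta\|^2\ge a/2$. Lemma 10 gives $\mathcal M\ge\theta\xi+a\|E\|^2/8$.

If $\operatorname{rank}U<r$, Lemma 11(i) implies $\mathcal M\ge1/(c\rho)$. Otherwise, (8) gives $\|UN\|\le c(g+\|E\|)$, so Lemma 11(ii) and (3) imply $\mathcal M\ge\Phi/c-g^2$. In both cases, the inequality $3bg-t\le9b^2g^2/(4t)$ for $t>0$ yields

$$-\langle\nabla\Psi,\nabla F\rangle\le c(\rho+\Phi^{-1})g^2.$$

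Expanding the quadratic form, at such an iterate we obtain

$$\Psi_{i+1}-\Psi_i\le c(\rho+\Phi_i^{-1})hg_i^2+4\rho h\delta.\tag{19}$$

Let $j\le k$ be the first index with $\Phi_j<L^{-4}$, or let $j=k$ if there is none. If $j\ge1$, (17) gives $\sum_{i<j}hg_i^2\le2\Phi_0+1$ and

$$\sum_{i<j}\frac{hg_i^2}{\Phi_i}\le2\sum_{i<j}\Big(1-\frac{\Phi_{i+1}}{\Phi_i}\Big)+1\le2\log(L^4\Phi_0)+3\le c\rho.$$

Here we bounded the last summand by one, used $1-t\le\log(1/t)$ for the others, and used $\log L=O(\log(\kappa\rho))$.

Let $i_0\le j$ be the last index with $\|\Theta_{i_0}\|<3b$. If $i_0<j$, then $\|\Theta_{i_0+1}\|\le3b+1$, and summing (19) over $i_0<i<j$ gives $\Psi_j\le c\rho$. Thus $\|z_j\|^2\le c\rho$, a bound that also holds if $i_0=j$.

Finally, if $j<k$, (17) and (18) give $g_i\le\sqrt2L^{-3/2}e^{-(i-j)h/(4L)}+\sqrt2L\delta$ for $j\le i<k$. Therefore

$$\|z_k-z_j\|\le\sum_{j\le i<k}h(g_i+\delta)\le8L^{-1/2}+3Lkh\delta\le1.\qquad\square$$

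From now on, $\rho$ is this radius, so $\rho,L\le c$. We always take $K\ge L^3$.

### C.2 Volume growth

We use the following bound, valid for any square matrix $R$ with $\|R\|\le1/2$:

$$\log|\det(I-R)|\ge-\operatorname{tr}R-\|R\|^2.\tag{20}$$

It follows from the logarithmic series and $|\operatorname{tr}R^j|\le\|R\|^j$ for $j\ge2$.

*Proof of Theorem 4.* Here $\delta=0$, so all iterates lie in the ball. Let $k_\star\le\infty$ be the first index with $\Phi_k<\phi$. Call $k<k_\star$ *fast* if $g_k>1/L$, and *slow* otherwise. By (17), there are at most $\tau/h$ fast indices, where $\tau=2L^2\Phi_0\le c$.

*Step 1: decay of $y$.* At a fast index, Proposition 5(iii) gives $\|y_{k+1}\|\le e^{hL}\|y_k\|$. At a slow index, (5) gives

$$\|y_{k+1}\|^2\le(1-2h/L+h^2L^2)\|y_k\|^2\le e^{-h/L}\|y_k\|^2.$$

Thus $q_k:=L\|y_k\|\le L\rho\exp(2L\tau-kh/(2L))$ for $k<k_\star$. We can choose $k_1$ with $k_1h\le c$ such that

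$$q_k\le\min\Big\{\frac\lambda4,\frac\beta{8r}\Big\}\quad(k_1\le k<k_\star),\qquad\sum_{k_1\le k<k_\star}hq_k\le\tfrac12e^{-4L\tau}.\tag{21}$$

If $k_\star\le k_1$, proceed to Step 4.

*Step 2: a subspace that stays close to $\operatorname{col}P$.* Since $W_{k+1}=(I-hS_k)W_k$, we have $\sigma_m(W_{k_1})\ge se^{-2Lk_1h}$. For $k\ge k_1$, define $Z_k=W_kW_{k_1}^\dagger P$. Then

$$Z_{k_1}=P,\qquad Z_{k+1}=(I-hS_k)Z_k,\qquad\|Z_k\|_{\rm op}\le\rho e^{2Lk_1h}/s.\tag{22}$$

Complete $P$ to an orthogonal matrix $[P,P_\perp]$, and write $S_{ij}$ for the corresponding blocks of $S_k$. Blocks involving $P_\perp$ are omitted if $r=m$. By Proposition 5(iii), $\|S_{21}\|,\|S_{22}-\lambda I\|\le q_k$.

We claim that, up to index $k_\star$, $Z_k=(P+P_\perp T_k)R_k$ with $R_k$ invertible and $\|T_k\|_{\rm op}\le1$. Initially $T_{k_1}=0$ and $R_{k_1}=I$. Suppose the claim holds through $k<k_\star$, and put $G_k=I-h(S_{11}+S_{12}T_k)$. Then $\sigma_{\min}(G_k)\ge1-2hL\ge e^{-4hL}\ge1/2$, and

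$$R_{k+1}=G_kR_k,\qquad T_{k+1}=\big((I-hS_{22})T_k-hS_{21}\big)G_k^{-1}.$$

By (21), $\|I-hS_{22}\|_{\rm op}\le1-3h\lambda/4$. At a slow index, (5) and (21) also give $\sigma_{\min}(G_k)\ge1-h\lambda/2$. Hence

$$\|T_{k+1}\|_{\rm op}\le\mu_k\|T_k\|_{\rm op}+2hq_k,$$

where $\mu_k=1$ at slow indices and $\mu_k=e^{4hL}$ at fast ones. The product of all these factors is at most $e^{4L\tau}$, so (21) gives $\|T_{k+1}\|_{\rm op}\le1$. This proves the claim.

*Step 3: expansion.* At a slow index, (5), (20), and (21) give

$$\log|\det G_k|\ge h\beta/2-hrq_k-4h^2L^2\ge h\beta/4.$$

At a fast index, $\log|\det G_k|\ge-4rhL$. Since $R_k=P^\top Z_k$, (22) implies, for every finite $k$ with $k_1\le k\le k_\star$,

$$\frac\beta4\big((k-k_1)h-\tau\big)-4rL\tau\le\log|\det R_k|\le r\Big(\log\rho+2Lk_1h+\log\frac1s\Big).$$

Therefore $k_\star$ is finite and $k_\star h\le c+(4r/\beta)\log_+(1/s)$.

*Step 4: convergence and prediction.* For $k\ge k_\star$, (17) and (18) give

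$$\Phi_k\le\phi e^{-(k-k_\star)h/(2L)},\qquad\sum_{i\ge k}hg_i\le ce^{-(k-k_\star)h/(4L)}.$$

This proves convergence to a point of $\mathcal E$ at the stated rate.

Let $\Delta_w=WA_wC-H_w$. By (1), $HH^\dagger H_w=H_w$, $H_xH^\dagger H_w=H_{xw}$, and $\|H_w\|\le c^{|w|+1}$. Since $WA_x=X\Omega_xW$,

$$\Delta_\epsilon=X\Gamma-H,\qquad\Delta_{xw}=X\Omega_x\Delta_w+(X\Omega_xH-H_x)H^\dagger H_w.$$

Induction on the word length gives, throughout the ball,

$$\|\Delta_w\|\le c^{|w|+1}\sqrt\Phi.\tag{23}$$

This proves the prediction bound.

As $h\to0$, the Euler trajectories stay in a fixed compact ball and converge to the gradient flow uniformly on bounded time intervals. The flow is therefore global and satisfies $\Phi(z(t))\le\phi e^{-(t-t_\star)/(2L)}$ for $t\ge t_\star$. Integrating $\|\dot z\|\le\sqrt{2L\Phi}$ and applying (23) completes the proof. □

### C.3 The two obstructions

*Proof of Proposition 7.* For (i), take $W=0$, $\Gamma=-H/\alpha_d$, and $\Omega_x=0$. With $\nu=0$, (4) gives $S=\lambda I+HH^\top$ at this point. On a neighborhood, $S\succeq\lambda I/2$ and $\|\dot\Theta\|=O(\|W\|^2)$. While a trajectory remains there, $\|W(t)\|\le e^{-\lambda t/2}\|W(0)\|$ and $\Theta$ moves by $O(\|W(0)\|^2)$. Trajectories starting close enough therefore never leave, and $W(t)\to0$.

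For (ii), take a one-letter alphabet, $f\equiv1$, and $m=n=p=1$. Up to a constant, the modified objective is

$$\tfrac14(X-\beta)^2+\tfrac a2\big(\alpha_d(X\Gamma-1)^2+\alpha_a(X^2\Omega\Gamma-1)^2\big).$$

It is at least $(\alpha_d+\alpha_a)/2$ wherever $X\Gamma=0$. Choose $t>0$ with $\alpha_d(1+t)^2<\alpha_d+\alpha_a$, and choose a point with $X=\beta$, $X\Gamma=-t$, and $X^2\Omega\Gamma=1$. For small $\nu$, the objective is below $(\alpha_d+\alpha_a)/2$ on a neighborhood of this point. Trajectories starting there cannot reach $X\Gamma=0$. Their prediction $X\Gamma$ of $f(\epsilon)=1$ stays negative. □

## D Proofs for Minimal Width and Perturbed Blocks

*Proof of Theorem 8.* We use two published results.

- For a real-analytic $F$, a bounded sequence converges if $F(z_k)-F(z_{k+1})\ge\frac12\|\nabla F(z_k)\|\|z_{k+1}-z_k\|$ and if $F(z_{k+1})=F(z_k)$ implies $z_{k+1}=z_k$ (Absil et al., 2005).
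- For a $C^2$ function with Hessian norm at most $L'$ and step size below $1/L'$, the initializations from which gradient descent converges to a critical point with a negative Hessian eigenvalue form a null set (Lee et al., 2019).

By Proposition 6, (17), and the first result, every trajectory in (i) converges to a critical point. Suppose that $\Phi>0$ there. Proposition 5(i) gives $\Phi\ge2\phi$, and (5) then gives $y=0$ and $\operatorname{tr}S_{11}<0$. From $SW=0$ we get $S_{11}P^\top W=0$, so $\operatorname{rank}W<r\le n$.

Choose unit vectors $v\in\ker W$ and $u$ with $u^\top Su<0$. Replacing $W$ by $W+tuv^\top$ changes $X$ by $t^2uu^\top$, and hence changes $F$ by $\frac12t^2u^\top Su+O(t^4)$. The Hessian thus has a negative eigenvalue.

Multiply $F$ by a smooth radial cutoff that equals one on $\|z\|\le\rho+1$ and vanishes outside $\|z\|\le\rho+2$. The product has Hessian norm at most $c$ and has the same trajectories from $\|z_0\|\le\kappa$. The second result shows that almost every limit lies in $\mathcal E$. Equations (17) and (18) give the geometric rate.

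For (ii), Proposition 5(iii) gives $y_k=0$ for all $k$. Also $W_0W_0^\dagger P=P$ and $\|W_0^\dagger\|_{\rm op}=1/s$. The proof of Theorem 4 therefore applies with $k_1=0$. □

*Proof of Theorem 9.* The expressions in (4) are polynomials of fixed degree in the parameters and blocks. On the ball, the noisy iteration thus has the form (6) with $\delta=c\eta$. Its state update is

$$W_{k+1}=(I-h\widehat S_k)W_k,\qquad\widehat S_k=\widehat S_k^\top,\qquad\|\widehat S_k-S_k\|\le\delta.$$

For large enough $K$, Proposition 6 applies throughout $kh\le1/(K\eta)$. We work within this horizon.

Define $k_\star$ and fast and slow indices as before. By (17), the fast indices occupy total time at most $(2\Phi_0+1)L^2$. The hypothesis on $\lambda$ gives $(m-r)\lambda\le\beta/2$, so (5) gives $\operatorname{tr}S_k\le-\beta/4$ at slow indices. There, (20) yields

$$\log\det(I-h\widehat S_k)\ge h(\beta/4-\sqrt m\,\delta-hL^2)\ge h\beta/8.$$

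At fast indices, this logarithm is at least $-2mhL$. These logarithms are the increments of $\frac12\log\det X_k$, which starts at or above $m\log s$ and never exceeds $m\log\rho$. Hence $\Phi$ falls below $\phi$ by time $c+(8m/\beta)\log_+(1/s)$, unless the horizon ends earlier. Equations (18) and (23) now give the prediction bound.

By (3) and (4), $\|\widehat S_k-\lambda\Pi_\perp\|\le c(\sqrt{\Phi_k}+\eta)$. By (18), there is therefore an index $k_2$ with $(k_2-k_\star)h\le c$ from which

$$\|\widehat S_k-\lambda\Pi_\perp\|\le\frac\lambda{2(r+1)},\qquad\|X_k-X_\star\|\le\frac\beta2.$$

The second inequality gives $\sigma_r(W_k)^2\ge\beta/2$. If $r<m$, the first and Weyl's inequality bound the product of the $r+1$ largest singular values of $I-h\widehat S_k$ by $e^{-h\lambda/2}$. This product is submultiplicative, since it is the operator norm of the $(r+1)$st exterior power. Consequently,

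$$\sigma_{r+1}(W_k)\le\rho^{r+1}(2/\beta)^{r/2}e^{-\lambda(k-k_2)h/2}.$$

The logarithm of the prefactor is at most $c$, so enlarging $K$ absorbs it into $t_\star$. □
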